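\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vxi}{\boldsymbol{\xi}}

\title{Conical Projection with Bregman and General Loss Functions:\\ Convex Envelopes Are Optimal Unless P $=$ NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near-separable and alternating algorithms for non-negative matrix factorization (NMF) repeatedly project a vector onto a cone under a chosen loss. For many losses in use this projection is not convex. We determine how well it can be approximated. For every continuous entrywise loss $\ell$ that vanishes at an exact fit and increases away from it, minimizing the convex envelope $\hat\ell$ gives the ratio $\sup\ell/\hat\ell$, and every smaller constant ratio is NP-hard. It follows that projection under a Bregman divergence on $(0,\infty)$, with a positive continuous variance function, is either convex or NP-hard. The optimal ratio is $32/27$ for the $\beta$-divergence with $\beta=3$, and every constant ratio is NP-hard for the Itakura--Saito divergence. The Bregman lower bounds carry over to near-separable NMF. We also classify affine regression without sign constraints, for losses that have limits at infinity and satisfy mild regularity conditions. There, a guarantee comparing one loss with another is either delivered by a semidefinite relaxation with Gaussian rounding, or is NP-hard.
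\end{abstract}

\section{Introduction}

In non-negative matrix factorization one approximates a non-negative matrix $\vX$ by a product $\vW\vH$ of non-negative factors~\cite{LS}. The problem is NP-hard~\cite{Vavasis}, and two ways around this are common. One alternates between the two factors. The other assumes \emph{separability}, so that $\vW=\vX_A$ consists of a few anchor columns of $\vX$~\cite{AGKM,KSK}. Both rely on the same subproblem. Given $\vW\in\R_+^{m\times r}$ and a data vector $\vx$, solve
\begin{equation}\label{eq:proj}
\OPT_\ell=\inf_{\vh\ge0}\ \ell[\vh],\qquad \ell[\vh]=\sum_{i=1}^m\ell\big(x_i,(\vW\vh)_i\big).
\end{equation}
We call this the \emph{conical projection} problem for the loss $\ell$.

Kumar and Sindhwani~\cite{KS} argued that near-separable NMF should use a loss matched to the noise, and extended the \textsc{Xray} algorithm to the $\ell_1$ loss and to Bregman divergences. Each of their iterations calls for a solution of~\eqref{eq:proj}. They note that only some Bregman divergences are convex in the second argument. The Itakura--Saito (IS) divergence of their experiments is not, and they handle it by coordinate descent. This leaves a basic question open: for which losses can the projection be computed, and how close can one get for the others?

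In this paper we answer the question for a general entrywise loss. The simplest approach is to replace $\ell(x,\cdot)$ by its convex envelope $\hat\ell(x,\cdot)$, which loses a factor $\rho(\ell)=\sup\ell/\hat\ell$. We prove that no polynomial-time algorithm has a better constant ratio unless $\mathrm P=\mathrm{NP}$. More generally, suppose the algorithm is charged with a loss $g$ and competes with the best solution under another loss $f$. Under mild continuity assumptions, and provided one data value can enforce an exact fit, the following holds (Theorem~\ref{thm:main}).
\begin{quote}
\emph{If a convex loss lies between $g$ and $f$, then convex programming achieves $g[\vh]\le\OPT_f$ to any accuracy. If none does, achieving it is NP-hard.}
\end{quote}
Table~\ref{tab} lists the consequences for standard divergences.

\begin{table}[t]
\centering\small
\begin{tabular}{ll}
\hline
Loss & Approximation threshold, if $\mathrm P\ne\mathrm{NP}$\\
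\hline
$\beta$-divergence, $1\le\beta\le2$ (Poisson to Gaussian) & $1$\\
$\beta$-divergence, $\beta>2$ & $\rho_\beta\in(1,\infty)$ of Eq.~\eqref{eq:rho}; $\rho_3=32/27$\\
$\beta$-divergence, $\beta<1$ (includes IS); negative binomial & no constant ratio\\
IS, against fits with $\vW\vh\le K\vx$, $1\le K\le2$ & $1$\\
IS, against fits with $\vW\vh\le K\vx$, $K>2$ & $\rho^{\rm IS}_K>1$, of order $K/\log K$\\
\hline
\end{tabular}
\caption{Conical projection under common divergences. The parameters $\beta$ and $K$ are fixed rationals.}\label{tab}
\end{table}

We then ask what role non-negativity plays. Without sign constraints, and with an offset allowed, \eqref{eq:proj} is regression with an arbitrary loss. Here the envelope can sometimes be beaten. For regular losses with limits at infinity, we show that one semidefinite relaxation with Gaussian rounding delivers every guarantee of the above form that is not NP-hard (Theorem~\ref{thm:free}).

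All results are worst-case, with $r$ part of the input. The algorithms concern the projection step only. The lower bounds for Bregman divergences also hold when the anchors may be chosen freely (Theorem~\ref{thm:sep}).

{\bf Related Work:} Bregman divergences correspond to exponential families~\cite{BMDG}. NMF with the non-convex ones is usually solved by majorization-minimization, which decreases the objective but gives no global guarantee~\cite{FI,JHP}. Hardness results for NMF, including recent ones for rank one in $\ell_1$~\cite{SDVG} and rank two in the Frobenius norm~\cite{Vandaele}, exploit the coupling of the two factors. They say nothing about~\eqref{eq:proj}.

Convex envelopes are a classical tool for sums of univariate functions~\cite{FS,UB}, so the new part of Theorem~\ref{thm:main} is the matching lower bound. Hardness is known for particular non-convex objectives, such as the number of violated equations~\cite{ABSS}, concave penalties~\cite{Chen} and the Tukey loss~\cite{CWW}. Bodirsky, Jonsson and von Oertzen~\cite{BJO} showed that adding a semi-algebraic constraint that is not essentially convex to linear programming makes feasibility NP-hard. These results do not identify an approximation threshold for a general loss. The closest general theorems concern constraint satisfaction over finite domains with bounded arity. They are the dichotomy of Thapper and \v{Z}ivn\'y~\cite{TZ} for exact optimization, and Raghavendra's theorem~\cite{Rag} on the optimality of a semidefinite relaxation, proved by reduction from Unique Games. Our problems have real variables and dense rows.

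Our reductions build on known ideas. Bellare and Rogaway~\cite{BR} encoded the strategies of a two-prover game as points of a polytope, and linear consistency constraints for Label Cover appear in~\cite{ABSS}. Guruswami, Raghavendra, Saket and Wu~\cite{GRSW} and Bri\"et, Regev and Saket~\cite{BRS} combined Smooth Label Cover with the central limit theorem to obtain tight hardness for specific norm problems. Section~\ref{sec:free} follows their method. It adds a scale-invariant form of their decoding step and a duality argument that supplies the gadget for an arbitrary loss.

\section{Geometric Intuition}

Fix a data value $x$, and suppose the graph of $\ell(x,\cdot)$ lies above one of its chords at a point $\bar z$. Then there is a two-valued random variable $Y$ with mean $\bar z$ and $\E\,\ell(x,Y)<\ell(x,\bar z)$. A fit whose entries are distributed like $Y$ is cheaper than a fit whose entries all equal $\bar z$. The convex envelope charges the constant fit no more than the lower price.

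We build cones for which it is NP-hard to tell whether the lower price is available. The coefficients are divided into blocks, each forced to sum to about one. A typical row of $\vW$ forms a weighted average $\sum_a h_aY_a$ of copies of $Y$ within one block. If the block has a single non-zero weight, this average is distributed like $Y$. If the weights are spread out, the law of large numbers pushes it to $\bar z$. Further rows tie the blocks together, so that concentrating the weights in many blocks amounts to solving a hard labeling problem.

With signed coefficients, spread-out weights can still have a large Euclidean norm. The weighted sum is then approximately Gaussian instead of constant. We will see that this Gaussian fluctuation is exactly the additional freedom available to an efficient algorithm.

\section{Conical projection with a general loss}\label{sec:cone}

Data values range over a set $\mathcal X$ of rationals, and $\vW$ is rational. A \emph{loss} is a function $\mathcal X\times[0,\infty)\to[0,\infty]$. Losses are fixed and are not part of the input. When a hard decision problem is used to rule out an algorithm, we assume that the loss of its output can be evaluated to any accuracy in polynomial time. The convex envelope of a loss $f$ is
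\[
\hat f(x,y)=\inf\{\E f(x,Y):\ Y\ge0\text{ takes finitely many values},\ \E Y=y\}.
\]
It is the largest function below $f$ that is convex in $y$. We make three assumptions on a pair of losses $(f,g)$.

\emph{Assumption 1:} Each $g(x,\cdot)$ is lower semicontinuous.

\emph{Assumption 2:} If $f(x,y)<\infty$, there are positive rationals $y_n\to y$ with $\limsup f(x,y_n)\le f(x,y)$.

\emph{Assumption 3:} There are $x_0\in\mathcal X$ and a rational $y_0>0$ such that $f(x_0,y_0)=0$ and $g(x_0,\cdot)$ is bounded away from zero outside every neighborhood of $y_0$.

All three hold for $f=g=\ell$ if the data are positive and $\ell(x,\cdot)$ is continuous, vanishes at $x$, and strictly increases away from $x$.

\begin{algorithm}[h]
\caption{Envelope projection}\label{alg:env}
\begin{algorithmic}
\STATE {\bf Input:} $\vW\ge0$, $\vx$, accuracy $\eta>0$
\STATE {\bf Output:} $\vh\ge0$ that minimizes the convex function $\hat f[\vh]$ to additive error $\eta$
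\end{algorithmic}
\end{algorithm}

To show that Algorithm~\ref{alg:env} is optimal we reduce from Label Cover. An instance consists of a bipartite graph $(U\cup V,E)$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The \emph{value} is the largest fraction of edges satisfied by a labeling. We use the PCP and parallel repetition theorems~\cite{ALMSS,Raz} in the following form. For every $k$, a 3SAT formula of size $N$ can be mapped in time $N^{O(k)}$ to an instance with an alphabet of size $2^{O(k)}$ depending only on $k$. Its value is $1$ if the formula is satisfiable, and at most $2^{-k}$ otherwise.

Fix $x\in\mathcal X$, a prime $q\ge|\Sigma|$, positive rationals $(z_j)_{j\in\mathbb F_q}$, and an integer $R\ge1$. Write $\bar z,z_{\min},z_{\max}$ for the mean, minimum and maximum of the $z_j$. Regard $\Sigma$ as a subset of $\mathbb F_q$. There is one coefficient $h_{w,a}\ge0$ for each vertex $w$ and label $a$. With $n=|U\cup V|$, define the linear forms
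\[
\sigma_w=\sum_a h_{w,a},\qquad \tau=\frac1n\sum_w\sigma_w,\qquad p_{e,a}=\sum_{a':\,\pi_e(a')=a}h_{u,a'}\quad(e=(u,v)).
\]
Each edge $e=(u,v)$ contributes two kinds of rows to $\vW$.

{\bf Consistency Rows:} Take the $|\Sigma|+2$ forms
\begin{equation}\label{eq:cons}
\tau,\qquad \tfrac12(\tau+\sigma_v),\qquad \tfrac12(\tau+\sigma_v-h_{v,a}+p_{e,a})\quad(a\in\Sigma).
\end{equation}
Multiply each by $y_0$, give it the data value $x_0$, and repeat it $R$ times.

{\bf Test Rows:} For each $(s,t)\in\mathbb F_q^2$, give the data value $x$ to the form
\begin{equation}\label{eq:test}
y_{e,s,t}=z_{\min}\,\tau+\sum_{a\in\Sigma}(z_{sa+t}-z_{\min})\,h_{v,a}.
\end{equation}

There are $M=q^2|E|$ test rows. Every row is a positive multiple of $\tau$ plus a form with non-negative coefficients. Hence all entries of $\vW$ are strictly positive.

\begin{lem}\label{lem:yes}
If the Label Cover instance has value $1$, then $\OPT_f\le M\cdot\frac1q\sum_jf(x,z_j)$.
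\end{lem}
\begin{proof}
Let $\vh$ be the indicator vector of a satisfying labeling. Then $\tau=\sigma_w=1$ and $p_{e,a}=h_{v,a}$. All forms~\eqref{eq:cons} equal $1$, so the consistency rows cost nothing. If $v$ has label $a$, then $y_{e,s,t}=z_{sa+t}$, and $sa+t$ takes each value in $\mathbb F_q$ equally often.
\end{proof}

\begin{lem}\label{lem:no}
Let $0<\delta\le\frac12$ and $B>0$. Put $\theta=\delta/(8q)$ and $\gamma=\inf\{g(x_0,y_0y):|y-1|>\theta\}$, and suppose $R\ge Bq^2/(\delta\gamma)$. Suppose that the instance has value at most $\delta$ and that $\vh\ge0$ satisfies $g[\vh]\le BM$. Then for every $\eta>0$, the fraction of test rows with $|y_{e,s,t}-\bar z|>\eta$ is at most
\[
\delta\,(1+6z_{\max}^2/\eta^2).
\]
\end{lem}
\begin{proof}
Call an edge \emph{good} if all its forms~\eqref{eq:cons} are within $\theta$ of $1$. Any other edge costs at least $R\gamma$. The fraction of such edges is therefore at most $Bq^2/(R\gamma)\le\delta$. For a good edge $e=(u,v)$,
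\[
|\tau-1|\le\theta,\qquad|\sigma_v-1|\le3\theta,\qquad|p_{e,a}-h_{v,a}|\le4\theta\quad\text{for all }a.
\]
Since $\sigma_u=\sum_ap_{e,a}$, we also have $|\sigma_u-1|\le7q\theta<\delta$. Thus $\sigma_u,\sigma_v\in(0,2]$.

Label the vertices independently, giving $w$ the label $a$ with probability $h_{w,a}/\sigma_w$, or an arbitrary label if $\sigma_w=0$. Let $P_e$ be the probability that $e$ is satisfied. The average of $P_e$ over all edges is at most $\delta$. For a good edge,
\begin{equation}\label{eq:spread}
\sum_ah_{v,a}^2\le\sum_ap_{e,a}h_{v,a}+4\theta\sigma_v=\sigma_u\sigma_vP_e+4\theta\sigma_v\le4P_e+\delta .
\end{equation}

Now fix a good edge and draw $(s,t)$ uniformly. The indices $sa+t$, $a\in\Sigma$, are uniform and pairwise independent. So $y_{e,s,t}$ has variance at most $z_{\max}^2\sum_ah_{v,a}^2$. Its mean is $z_{\min}\tau+(\bar z-z_{\min})\sigma_v$, which is within $3\theta\bar z\le\delta z_{\max}$ of $\bar z$. Averaging~\eqref{eq:spread} over the edges gives
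\[
\E_{e,s,t}\big[\mathbf 1\{e\text{ good}\}\,(y_{e,s,t}-\bar z)^2\big]\le z_{\max}^2(5\delta+\delta^2)\le6\delta z_{\max}^2 .
\]
Markov's inequality completes the proof.
\end{proof}

The two lemmas give the main result.

\begin{thm}\label{thm:main}
Let $(f,g)$ satisfy Assumptions 1--3.

(a) If $g\le\hat f$, the output of Algorithm~\ref{alg:env} satisfies $g[\vh]\le\OPT_f+\eta$.

(b) Otherwise there are constants $0<c_1<c_2$ such that it is NP-hard to distinguish $\OPT_f\le c_1m$ from $\OPT_g\ge c_2m$. This holds even when $\vW$ is strictly positive and $\vx$ has at most two distinct entries.
\end{thm}
\begin{proof}
(a) We have $g[\vh]\le\hat f[\vh]\le\OPT_{\hat f}+\eta\le\OPT_f+\eta$.

(b) Choose a point $(x,y)$ and rationals with $\hat f(x,y)<B_0<B<B_1<g(x,y)$. By Assumption 1 there is $\eta>0$ such that $g(x,y')\ge B_1$ whenever $|y'-y|\le2\eta$. By Assumption 2 there is a random variable $Y$ with finitely many values, all positive rationals, such that
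\[
\E f(x,Y)<B_0,\qquad|\E Y-y|<\eta .
\]
Let $Y_{\max}$ be its largest value. Choose $\delta=2^{-k}$ so that $\delta(1+6Y_{\max}^2/\eta^2)<1-B/B_1$. This fixes $\Sigma$. For a large enough prime $q\ge|\Sigma|$, rounding the probabilities of $Y$ to multiples of $1/q$ preserves both displayed inequalities. Let $(z_j)$ list the values with these multiplicities, and take $R$ as in Lemma~\ref{lem:no}. Here $\gamma>0$ by Assumption 3. All these parameters are constants, so the reduction takes polynomial time.

If the instance has value $1$, Lemma~\ref{lem:yes} gives $\OPT_f\le B_0M$. Suppose it has value at most $\delta$ and some $\vh\ge0$ has $g[\vh]\le BM$. By Lemma~\ref{lem:no}, more than $(B/B_1)M$ test rows are within $2\eta$ of $y$. These rows alone cost more than $BM$, a contradiction. Hence $\OPT_g\ge BM$. Finally, $m/M=1+(|\Sigma|+2)R/q^2$ is a constant.
\end{proof}

\begin{cor}\label{cor:ratio}
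Let $(\ell,\ell)$ satisfy Assumptions 1--3, and put $\rho(\ell)=\inf\{\rho\ge1:\ell\le\rho\hat\ell\}\in[1,\infty]$. If $\rho(\ell)<\infty$, Algorithm~\ref{alg:env} with $f=\ell$ gives $\ell[\vh]\le\rho(\ell)(\OPT_\ell+\eta)$. Approximating $\OPT_\ell$ within any constant factor $\rho'$ with $1\le\rho'<\rho(\ell)$ is NP-hard.
\end{cor}
\begin{proof}
The first claim follows from $\hat\ell\le\ell\le\rho(\ell)\hat\ell$. For the second, apply Theorem~\ref{thm:main}(b) with $f=\rho'\ell$ and $g=\ell$.
\end{proof}

\noindent{\bf Remarks}:

(1) Setting $f=\infty$ on part of the domain restricts the solutions against which the algorithm competes. Theorem~\ref{thm:main} therefore also describes what a bound on the size of the residuals is worth. We use this for the IS divergence below.

(2) The theorem makes precise the use of $\ell_1$ for sparse foregrounds in~\cite{KS}. Let the intensities $x$ lie in $(0,1)$. Let $f(x,y)=\mathbf 1\{y\ne x\}$ for $y\le1$ and $f(x,y)=\infty$ for $y>1$. Then $\OPT_f$ is the least number of foreground entries, and
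\[
\hat f(x,y)=\max\Big\{\frac{x-y}{x},\ \frac{y-x}{1-x}\Big\}\ \ge\ |y-x|\qquad(0\le y\le1).
\]
Projection under this weighted $\ell_1$ loss bounds the error by the number of foreground entries. For any $g$ that satisfies Assumptions 1 and 3 and exceeds it at even one point, the same guarantee is NP-hard.

\section{Conical projection with Bregman divergence}

Let $\phi$ be twice continuously differentiable on $(0,\infty)$ with $\phi''>0$, and let $\mathcal V=1/\phi''$. When $\phi$ comes from an exponential family, $\mathcal V$ gives the variance as a function of the mean. The Bregman divergence is
\begin{equation}\label{eq:breg}
D_\phi(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)=\int_x^y\frac{s-x}{\mathcal V(s)}\,ds .
\end{equation}
We extend it to $y=0$ by its limit, and let $\mathcal X$ be the positive rationals. Assumptions 1--3 hold with $x_0=y_0=1$.

\begin{thm}\label{thm:breg}
If $\mathcal V(y)$ is non-decreasing and $\mathcal V(y)/y$ is non-increasing, conical projection under $D_\phi$ is a convex program. Otherwise $\rho(D_\phi)>1$, and it is NP-hard to approximate within any constant factor below $\rho(D_\phi)$. If $\mathcal V(y)/y\to\infty$ as $y\to\infty$, every constant factor is NP-hard.
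\end{thm}
\begin{proof}
The function $D_\phi(x,\cdot)$ is convex exactly when its derivative $y/\mathcal V(y)-x/\mathcal V(y)$ is non-decreasing. The two monotonicity conditions imply this for all $x$. They follow from it by letting $x\to\infty$ and $x\to0$. If convexity fails for some $x$, then $\rho(D_\phi)>1$ and Corollary~\ref{cor:ratio} applies. If $\mathcal V(y)/y\to\infty$, then $D_\phi(1,y)=o(y)$ by~\eqref{eq:breg}. Writing $2$ as a mixture of $1$ and $y$ gives $\hat D_\phi(1,2)\le D_\phi(1,y)/(y-1)\to0$, so $\rho(D_\phi)=\infty$.
\end{proof}

The convex cases are thus the noise models between Gaussian ($\mathcal V=1$) and Poisson ($\mathcal V=y$). The last case of the theorem includes the negative binomial model, where $\mathcal V=y+\alpha y^2$ with $\alpha>0$.

The $\beta$-divergence $d_\beta$ has $\mathcal V(y)=y^{2-\beta}$, and $d_0$ is the IS divergence. For $\beta>2$ define
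\begin{equation}\label{eq:rho}
t_\beta=1-\frac1{(\beta-1)^2},\qquad\kappa_\beta=\frac{\beta\,t_\beta^{\beta-2}}{\beta-1},\qquad
\rho_\beta=\max_{0\le y\le t_\beta}\frac{1+(\beta-1)y^\beta-\beta y^{\beta-1}}{1-\kappa_\beta y},
\end{equation}
and put $\rho_\beta=1$ for $1\le\beta\le2$. Write $\psi(y)=d_0(1,y)=1/y+\ln y-1$. For $K>2$, let $t_K$ be the point of $(1,2)$ at which the tangent to $\psi$ passes through $(K,\psi(K))$. Define
\[
\rho^{\rm IS}_K=\max_{t_K\le y\le K}\frac{\psi(y)}{\psi(t_K)+\psi'(t_K)(y-t_K)},
\]
and put $\rho_K^{\rm IS}=1$ for $1\le K\le2$. We say that a problem has \emph{threshold} $\rho$ if the ratio $\rho+\eta$ is achievable in time polynomial in the input size and $\log(1/\eta)$, while every constant ratio in $[1,\rho)$ is NP-hard.

\begin{thm}\label{thm:beta}
Fix rationals $\beta$ and $K\ge1$.

(a) For $\beta\ge1$, conical projection under $d_\beta$ has threshold $\rho_\beta$. In particular $\rho_3=32/27$.

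(b) Finding $\vh\ge0$ whose IS loss is within a given factor of the least IS loss subject to $\vW\vh\le K\vx$ has threshold $\rho_K^{\rm IS}$. The output need not obey the cap. For $K>2$ we have $\rho_K^{\rm IS}>1$ and
\[
\Big(\ln2-\frac12\Big)\frac{K-1}{\psi(K)}\le\rho_K^{\rm IS}\le\frac14\cdot\frac{K-1}{\psi(K)} .
\]

(c) For $\beta<1$ and $0<\epsilon<1$, no polynomial-time algorithm approximates conical projection under $d_\beta$ within $2^{(\log m)^{1-\epsilon}}$, unless NP has deterministic quasi-polynomial time algorithms.
\end{thm}
\begin{proof}
Since $d_\beta(x,y)=x^\beta d_\beta(1,y/x)$, it suffices to find the envelopes at $x=1$.

(a) The loss is convex for $1\le\beta\le2$. For $\beta>2$, let $p(y)=\beta(\beta-1)d_\beta(1,y)$, which is the numerator in~\eqref{eq:rho}. It is strictly concave up to $(\beta-2)/(\beta-1)<t_\beta$, and convex afterwards. Its tangent at $t_\beta$ is $1-\kappa_\beta y$, which passes through $(0,p(0))$. So the envelope equals this line on $[0,t_\beta]$ and equals $p$ beyond, and $\rho(d_\beta)=\rho_\beta$. For $\beta=3$ the ratio in~\eqref{eq:rho} is $(1-y)^2(1+2y)/(1-9y/8)$. Its only critical point in $(0,3/4)$ is $y=1/3$, where it equals $32/27$. Hardness follows from Corollary~\ref{cor:ratio}.

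(b) We have $\psi'(y)=(y-1)/y^2\le1/4$ and $\psi''(y)=(2-y)/y^3$. So $\psi$ is convex on $(0,K]$ when $K\le2$. Let $K>2$. The height at $K$ of the tangent at $t$ strictly increases for $t\in[1,2]$. It is $0$ at $t=1$ and exceeds $\psi(K)$ at $t=2$, so $t_K$ exists and is unique. The envelope of $\psi$ restricted to $(0,K]$ equals $\psi$ up to $t_K$ and equals the tangent afterwards. The largest ratio of $\psi$ to this envelope is $\rho_K^{\rm IS}$, which exceeds $1$ because $\psi$ is not convex on $(0,K]$. For hardness apply Theorem~\ref{thm:main} with $g=d_0$, and with $f=\rho'd_0$ for $y\le Kx$ and $f=\infty$ otherwise.

The envelope at $2$ is at most $\psi(K)/(K-1)$, which gives the lower estimate. Put $\kappa=\psi'(t_K)$. The envelope vanishes at $1$ and has slope at most $\kappa$, so $\kappa\ge\psi(K)/(K-1)$. Also $\psi(y)\le\psi(t_K)+(y-t_K)/4$ for $y\ge t_K$. Hence $\rho_K^{\rm IS}\le1/(4\kappa)$, which gives the upper estimate.

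We next check the running time in (a) and (b). Discard zero columns of $\vW$, and zero rows, whose cost does not depend on $\vh$. A linear program tests whether $\vx$ lies in the cone. If it does not, its $\ell_\infty$ distance to the cone is at least $2^{-\poly}$, and hence so is the optimum. An additive error $\eta2^{-\poly}$ therefore suffices. Growth of the loss in (a), and the cap in (b), bound $\vh$ by $2^{\poly}$. By convexity, moving a minimizer an exponentially small fraction of the way to a fixed positive feasible point has negligible cost. So we may also impose $\vh\ge\eta2^{-\poly}$. On the resulting polytope the objective is explicit and has a Lipschitz constant of polynomial bit length, and the ellipsoid method~\cite{GLS} applies.

(c) Run the reduction with $f=g=d_\beta$, $x=x_0=y_0=1$, $k=\lceil(\log N)^{1/\epsilon}\rceil$ and $\delta=2^{-k}$. Take a prime $q=2^{O(k)}$ with $q\ge\max(|\Sigma|,1/\delta)$. Let $j=\lceil q\delta^{1/4}\rceil$ of the values $z$ equal $1+q/j$, and let the others equal $1$. Then $\bar z=2$ and $z_{\max}\le1+\delta^{-1/4}$. Take $\eta=1/2$ and $B=d_\beta(1,3/2)/2$. As $\gamma=\Omega(\theta^2)$, we can take $R=2^{O(k)}$, so the instance has size $N^{O(k)}$.

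For $y\ge1$ we have $d_\beta(1,y)=O(y^{\max(\beta,1/2)})$. In the satisfiable case Lemma~\ref{lem:yes} therefore gives $\OPT\le2^{-\Omega(k)}M$. In the other case the bound in Lemma~\ref{lem:no} is $O(\sqrt\delta)<1/2$. A solution of cost at most $BM$ would have more than half of its test rows at $3/2$ or above, which is impossible. The gap is thus $2^{\Omega(k)}$, while $(\log m)^{1-\epsilon}=O(k^{1-\epsilon^2})=o(k)$.
\end{proof}

The freedom to choose anchors does not remove the difficulty.

\begin{thm}\label{thm:sep}
Given a strictly positive matrix $\vX$ and an integer $r$, it is NP-hard to approximate
\[
\inf_{|A|=r,\ \vH\ge0}\ \sum_{i,j}D_\phi\big(\vX_{ij},(\vX_A\vH)_{ij}\big)
\]
within any constant factor $\rho'$ with $1\le\rho'<\rho(D_\phi)$.
\end{thm}
\begin{proof}
Start from the instances $(\vW,\vx)$ of Corollary~\ref{cor:ratio}, whose optimum is at most $c_1m/\rho'$ or at least $c_2m$. Here $\vW$ has $r=n|\Sigma|$ columns. Repeat all rows equally often until $rD_\phi(1,3)\le(c_2-c_1)m/(2\rho')$, and let $m$ denote the number of rows at this point. For each $(w,a)$, append the row $\tau+\sigma_w+h_{w,a}$ with data value $1$. Let $\vX$ consist of $\vx$ and $L$ copies of each column of $\vW$, where
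\[
L=\big\lceil c_2m/\min\{D_\phi(2,\tfrac74),D_\phi(\tfrac32,\tfrac74)\}\big\rceil .
\]

In the satisfiable case take $\vX_A=\vW$. The copies are fitted exactly. For the vector $\vh$ of Lemma~\ref{lem:yes}, the new rows equal $2$ or $3$. The total cost is at most $(c_1+c_2)m/(2\rho')$.

In the other case, choosing $\vX_A=\vW$ costs at least $c_2m$. Any other choice omits all copies of some column $(w,a)$. Fix $a'\ne a$. The omitted column has entries $2+1/n$ and $1+1/n$ in the new rows $(w,a)$ and $(w,a')$. In every chosen column the first of these two entries is at most the second, so the same is true of every fit. Either the first fitted entry is at most $7/4$, or the second is at least $7/4$. By~\eqref{eq:breg} and $n\ge2$, the $L$ copies then cost at least $c_2m$ in total.
\end{proof}

This is consistent with the exact recovery theorem of~\cite{KS}. That theorem concerns noiseless data, and its proof uses only the KKT conditions of the projection.

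\section{Projection without sign constraints}\label{sec:free}

Now let $\vW$ and $\vh$ have arbitrary signs, and allow a rational offset $\vb$. With $\vw_i^T$ the $i$th row of $\vW$, put
\[
\ell[\vh]=\sum_i\ell(x_i,b_i+\vw_i^T\vh),\qquad\OPT_\ell=\inf_{\vh\in\R^r}\ell[\vh].
\]
Losses and envelopes are defined on all of $\R$. We keep Assumptions 1 and 2, dropping the word ``positive''. In place of Assumption 3 we use the following.

\emph{Assumption 4:} Each $g(x,\cdot)$ is bounded on bounded intervals and has limits $g(x,\pm\infty)\in[0,\infty]$.

The algorithm keeps track of two moments of each row. Let
\[
\check f(x;\mu,s)=\inf\{\E f(x,Y):\ Y\text{ takes finitely many values},\ \E Y=\mu,\ \E Y^2=s\}.
\]
Mixing distributions shows that $\check f$ is convex in $(\mu,s)$.

\begin{algorithm}[h]
\caption{Two-moment relaxation with Gaussian rounding}\label{alg:sdp}
\begin{algorithmic}
\STATE 1. {\bf Relaxation step:} Over the convex set $\{(\vu,\vS):\vS\succeq\vu\vu^T\}$, minimize
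\[
\Lambda=\sum_i\check f\big(x_i;\ b_i+\vw_i^T\vu,\ b_i^2+2b_i\vw_i^T\vu+\vw_i^T\vS\vw_i\big).
\]
\STATE 2. {\bf Rounding step:} Draw $\vxi\sim\mathcal N(0,\vS-\vu\vu^T)$. Search over $t\ge0$ and return $\vh=\vu+t\vxi$.
\end{algorithmic}
\end{algorithm}

We say that $(f,g)$ satisfies the \emph{Gaussian condition} if there is a single random variable $T\in[0,\infty]$ such that
\begin{equation}\label{eq:gauss}
\E\,g(x,\mu+\sigma TZ)\le\E f(x,Y)
\end{equation}
for every $x$ and every finitely valued $Y$. Here $\mu$ and $\sigma$ are the mean and standard deviation of $Y$, the variable $Z$ is standard normal and independent of $T$, and $0\cdot\infty=0$. For $T=0$ the condition reads $g\le\hat f$.

\begin{thm}\label{thm:free}
Let $(f,g)$ satisfy Assumptions 1, 2 and 4.

(a) The relaxation in Algorithm~\ref{alg:sdp} has infimum at most $\OPT_f$. If the Gaussian condition holds, every feasible point of value $\Lambda$ satisfies $\inf_{t\ge0}\E\,g[\vu+t\vxi]\le\Lambda$.

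(b) If the Gaussian condition fails, there are constants $c_1<c_2$ such that it is NP-hard to distinguish $\OPT_f\le c_1m$ from $\OPT_g\ge c_2m$.

(c) Suppose the condition holds with $T<\infty$ almost surely. Suppose also that $\mathcal X$ is finite, that each $g(x,\cdot)$ is continuous with polynomial growth, and that each $f(x,\cdot)$ is finite exactly on a compact set and continuous there. Then for each fixed $\epsilon>0$, a randomized polynomial-time algorithm finds $\vh$ with $g[\vh]\le\OPT_f+\epsilon m$ with probability at least $2/3$.
\end{thm}

The Appendix contains the proof. We give two applications.

{\bf Rounding can beat the envelope.} Use a single data value. Let $g(y)=(y^2-1)^2$, and let $f$ equal a constant $\kappa$ at $y=\pm1$ and $\infty$ elsewhere. For $Y\in\{\pm1\}$ we have $\mu^2+\sigma^2=1$, and
\[
\E\,g(\mu+\sigma tZ)=\sigma^4(1-2t^2+3t^4)+4t^2\sigma^2(1-\sigma^2).
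\]
At $t^2=1/3$ this equals $\frac23(2\sigma^2-\sigma^4)\le\frac23$. At $\sigma=1$ it is at least $\frac23$ for every $t$. So the Gaussian condition holds exactly when $\kappa\ge2/3$. Given an affine subspace that contains a sign vector, one can therefore find a point in it with average loss at most $2/3+\epsilon$, and $2/3-\epsilon$ is NP-hard. The envelope guarantees only $1$.

{\bf For unbounded robust losses it cannot.} Suppose that, for some $x$, the loss $f(x,y)$ is finite and $o(y^2)$ as $y\to\infty$, while $g(x,\infty)=\infty$. Let $Y_j$ equal $j$ with probability $1/(1+j+f(x,j))$, and $0$ otherwise. The means of $Y_j$ and the values $\E f(x,Y_j)$ stay bounded, and the variances tend to infinity. By Fatou's lemma, \eqref{eq:gauss} forces $T=0$ almost surely. For such losses the criterion is again $g\le\hat f$, even without sign constraints.

\section{Conclusion and Future Work}

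Under mild assumptions, the worst-case approximability of the projection step in NMF can be read off the graph of the loss. With non-negativity the convex envelope is optimal. Without it, the only further gain comes from Gaussian rounding. We have not determined how the best ratio grows with $m$ when $\rho(\ell)=\infty$, and Theorem~\ref{thm:sep} has no matching algorithm for anchor selection. It would also be useful to know when the projection becomes easy for data drawn from the matching exponential family.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{ABSS} S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.} 54, 1997.
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization -- provably. \emph{STOC}, 2012.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
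\bibitem{BMDG} A. Banerjee, S. Merugu, I. Dhillon, J. Ghosh. Clustering with Bregman divergences. \emph{JMLR} 6, 2005.
\bibitem{BR} M. Bellare, P. Rogaway. The complexity of approximating a nonlinear program. \emph{Math. Program.} 69, 1995.
\bibitem{BJO} M. Bodirsky, P. Jonsson, T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. \emph{Log. Methods Comput. Sci.} 8, 2012.
\bibitem{BRS} J. Bri\"et, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing} 13, 2017.
\bibitem{Chen} Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, H. Yin. Strong NP-hardness for sparse optimization with concave penalty functions. \emph{ICML}, 2017.
\bibitem{CWW} K. Clarkson, R. Wang, D. Woodruff. Dimensionality reduction for Tukey regression. \emph{ICML}, 2019.
\bibitem{FS} J. Falk, R. Soland. An algorithm for separable nonconvex programming problems. \emph{Management Science} 15, 1969.
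\bibitem{FI} C. F\'evotte, J. Idier. Algorithms for nonnegative matrix factorization with the $\beta$-divergence. \emph{Neural Computation} 23, 2011.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms} 12, 2016.
\bibitem{JHP} E. S. James, A. Hobolth, M. Pelizzola. MM-algorithms for traditional and convex NMF with Tweedie and Negative Binomial cost functions and empirical evaluation. arXiv:2603.09601, 2026.
\bibitem{KS} A. Kumar, V. Sindhwani. Near-separable non-negative matrix factorization with $\ell_1$- and Bregman loss functions. arXiv:1312.7167, 2013.
\bibitem{KSK} A. Kumar, V. Sindhwani, P. Kambadur. Fast conical hull algorithms for near-separable non-negative matrix factorization. \emph{ICML}, 2013.
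\bibitem{LS} D. Lee, H. S. Seung. Learning the parts of objects by non-negative matrix factorization. \emph{Nature} 401, 1999.
\bibitem{Rag} P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? \emph{STOC}, 2008.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{SDVG} G. Seraghiti, K. Dubrulle, A. Vandaele, N. Gillis. Nonnegative matrix factorization in the component-wise L1 norm for sparse data. arXiv:2603.29715, 2026.
\bibitem{TZ} J. Thapper, S. \v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{J. ACM} 63, 2016.
\bibitem{UB} M. Udell, S. Boyd. Bounding duality gap for separable problems with linear constraints. \emph{Comput. Optim. Appl.} 64, 2016.
\bibitem{Vandaele} A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.
\bibitem{Vavasis} S. Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM J. Optim.} 20, 2009.
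\end{thebibliography}}

\appendix
\section{Projection without sign constraints}

We prove Theorem~\ref{thm:free} with the help of two lemmas. The first turns a failure of the Gaussian condition into a finite gadget.

A \emph{test} is a triple $(x,Y,\chi)$. Here $Y$ has finitely many values, its values and probabilities are rational, and $\E f(x,Y)<\infty$. The function $\chi$ is continuous, piecewise linear with finitely many pieces, constant near each of $\pm\infty$, and satisfies $0\le\chi\le g(x,\cdot)$. With $\mu,\sigma$ the mean and standard deviation of $Y$, the function
\[
\Delta(t)=\E\chi(\mu+\sigma tZ)-\E f(x,Y)
\]
is continuous on the compact space $[0,\infty]$.

\begin{lem}\label{lem:dual}
If the Gaussian condition fails, there are finitely many tests, positive rational weights $\lambda_k$ with sum $1$, and $\epsilon>0$, such that $\sum_k\lambda_k\Delta_k(t)\ge4\epsilon$ for all $t\in[0,\infty]$.
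\end{lem}
\begin{proof}
Suppose some $T$ has $\E\Delta(T)\le0$ for all tests. We show that~\eqref{eq:gauss} follows. Take a finitely valued $Y$ with $\E f(x,Y)<\infty$. Approximate its values by rationals using Assumption 2, and approximate its probabilities by rationals. If $Y$ is constant, keep the approximations constant. Then $\mu_n+\sigma_nTZ\to\mu+\sigma TZ$ almost surely in $[-\infty,\infty]$. Bounded convergence gives $\E\chi(\mu+\sigma TZ)\le\E f(x,Y)$ for every admissible $\chi$. By Assumptions 1 and 4, $g(x,\cdot)$ is lower semicontinuous on $[-\infty,\infty]$. It is therefore an increasing limit of continuous functions there, and hence of admissible functions $\chi$. Monotone convergence gives~\eqref{eq:gauss}.

So no law of $T$ satisfies all the closed constraints $\E\Delta(T)\le0$. The probability measures on $[0,\infty]$ form a weakly compact set, so finitely many constraints are already inconsistent. For these, the vectors $(\E\Delta_k(T))_k$ form a compact convex set disjoint from the non-positive orthant. Strict separation gives weights $\lambda_k\ge0$ such that $\sum_k\lambda_k\Delta_k(t)$ is bounded below by a positive constant. Each $\Delta_k$ is bounded, so we can perturb the weights to positive rationals and normalize them.
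\end{proof}

For the second lemma we use Smooth Label Cover. An instance is a regular graph $(V,E)$ with a map $\pi_{e,v}:\Sigma\to\Sigma'$ for each edge $e$ and each endpoint $v$. A labeling by $\Sigma$ satisfies an edge if the labels of its endpoints have the same image. The following is proved in~\cite{GRSW}, and we use the formulation in~\cite{BRS}.

\begin{quote}
For every $\delta>0$ there is an integer $D$ with the following property. For every $J$ there are fixed alphabets for which it is NP-hard to distinguish value $1$ from value at most $\delta$, on instances such that:
(i) every preimage $\pi_{e,v}^{-1}(j)$ has at most $D$ elements;
(ii) for each $v$ and $a\ne a'$, at most a $1/J$ fraction of the edges at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$;
(iii) every set of $\eta|V|$ vertices spans at least $(\eta^2/2)|E|$ edges.
\end{quote}

Let $\mathcal H$ be the linear space of families $(\vh_v)_{v\in V}$, $\vh_v\in\R^\Sigma$, such that
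\begin{equation}\label{eq:fold}
\sum_{a\in\pi_{e,u}^{-1}(j)}h_{u,a}=\sum_{a\in\pi_{e,v}^{-1}(j)}h_{v,a}\qquad\text{for all }e=\{u,v\}\text{ and }j\in\Sigma'.
\end{equation}
Call a vertex \emph{concentrated} if $\|\vh_v\|_\infty>\eta\|\vh_v\|_2$. The next argument is that of~\cite{BRS}, with thresholds relative to $\|\vh_v\|_2$ so that no bound on the norms is needed.

\begin{lem}\label{lem:smooth}
Given $\eta\in(0,1)$, choose $\delta<\eta^6/64$, then $D$ as above, and then $J\ge1024D^4/\eta^6$. If the instance has value at most $\delta$, every element of $\mathcal H$ has fewer than $\eta|V|$ concentrated vertices.
\end{lem}
\begin{proof}
Suppose not. For a concentrated vertex $v$, put
\[
A_v=\{a:|h_{v,a}|\ge\eta\|\vh_v\|_2/2\},\qquad B_v=\{a:|h_{v,a}|\ge\eta\|\vh_v\|_2/(4D)\}.
\]
Then $1\le|A_v|\le4/\eta^2$ and $|B_v|\le16D^2/\eta^2$. Call an edge \emph{clean} if both endpoints are concentrated and $\pi_{e,v}$ is injective on $B_v$ at each endpoint $v$. By (ii), injectivity fails on at most $(16D^2/\eta^2)^2|E|/J\le\eta^2|E|/4$ edges. By (iii), at least $\eta^2|E|/4$ edges are clean.

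Take a clean edge $\{u,v\}$, named so that $\|\vh_u\|_2\ge\|\vh_v\|_2$. Choose $a$ with $|h_{u,a}|>\eta\|\vh_u\|_2$, and let $j=\pi_{e,u}(a)$. No other preimage of $j$ lies in $B_u$. By (i), the left side of~\eqref{eq:fold} has absolute value more than $\frac34\eta\|\vh_u\|_2\ge\frac34\eta\|\vh_v\|_2$. On the right side at most one label lies in $B_v$, and the labels outside $B_v$ contribute at most $\frac14\eta\|\vh_v\|_2$. Hence some label in $A_v$ maps to $j$.

Label each concentrated vertex independently and uniformly from $A_v$. Each clean edge is satisfied with probability at least $(\eta^2/4)^2$. The value is thus at least $\eta^6/64>\delta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
(a) The point $(\vh,\vh\vh^T)$ is feasible with value $f[\vh]$, which proves the first claim. Take a feasible point of finite value $\Lambda$. Put $\mu_i=b_i+\vw_i^T\vu$ and $\sigma_i^2=\vw_i^T(\vS-\vu\vu^T)\vw_i$, and define
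\[
\Phi(t)=\sum_i\E\,g(x_i,\mu_i+\sigma_itZ),\qquad t\in[0,\infty].
\]
For finite $t$ this equals $\E\,g[\vu+t\vxi]$. Taking the infimum over $Y$ in~\eqref{eq:gauss}, row by row, gives $\E\Phi(T)\le\Lambda$. So $\Phi(t)\le\Lambda$ for some $t\in[0,\infty]$. If this $t$ is infinite, both limits of $g(x_i,\cdot)$ are finite for every row with $\sigma_i>0$. These functions are then bounded by Assumption 4, so $\Phi(t')\to\Phi(\infty)$ as $t'\to\infty$. The claim follows in either case.

(b) Take the tests $(x_k,Y_k,\chi_k)$, the weights $\lambda_k$ and the number $\epsilon$ of Lemma~\ref{lem:dual}. Put $c=\sum_k\lambda_k\E f(x_k,Y_k)$. Let $\eta>0$ be a small constant, and take Smooth Label Cover instances as in Lemma~\ref{lem:smooth}. For each vertex $v$, test $k$ and vector $\omega\in(\operatorname{supp}Y_k)^\Sigma$, create a row with data value $x_k$ and fitted value
\[
y_{v,k,\omega}=\mu_k+\sum_{a\in\Sigma}h_{v,a}(\omega_a-\mu_k).
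\]
Repeat it a number of times proportional to $\lambda_k\prod_a\Pr(Y_k=\omega_a)$. These are fixed rationals, so every vertex receives the same constant number of rows. Parametrize $\mathcal H$ by a rational basis, found by Gaussian elimination. This produces an unconstrained instance in polynomial time.

If a labeling satisfies all edges, its indicator vectors form an element of $\mathcal H$. For this element, $y_{v,k,\omega}$ has the law of $Y_k$ when $\omega$ is drawn from the product distribution. So $\OPT_f\le cm$.

Suppose the value is at most $\delta$. Take any element of $\mathcal H$ and a vertex $v$ that is not concentrated, and put $t_v=\|\vh_v\|_2$. If $\sigma_kt_v=0$, then $y_{v,k,\omega}=\mu_k$. Otherwise, by the Berry--Esseen theorem, the distribution functions of $y_{v,k,\omega}$ and $\mu_k+\sigma_kt_vZ$ differ everywhere by at most
\[
\frac{\E|Y_k-\mu_k|^3}{\sigma_k^3}\cdot\frac{\sum_a|h_{v,a}|^3}{t_v^3}\le\frac{\E|Y_k-\mu_k|^3}{\sigma_k^3}\,\eta .
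\]
The two expectations of $\chi_k$ differ by at most this amount times the total variation of $\chi_k$. That product is at most $\epsilon$ when $\eta$ is small, whatever the size of $t_v$. Since $g(x_k,\cdot)\ge\chi_k$, the average cost of the rows of $v$ is at least
\[
\sum_k\lambda_k\E\chi_k(\mu_k+\sigma_kt_vZ)-\epsilon\ \ge\ c+3\epsilon .
\]
The remaining rows have non-negative cost. By Lemma~\ref{lem:smooth}, $\OPT_g\ge(1-\eta)(c+3\epsilon)m\ge(c+2\epsilon)m$ for small $\eta$. Any rationals $c\le c_1<c_2\le c+2\epsilon$ prove (b).

(c) Assume $\OPT_f<\infty$, and let $B\ge1$ bound the finite values of $f$. Choose $t_0$ with $\Pr(T\le t_0)\ge B/(B+\epsilon)$. Since $g\ge0$, conditioning on $T\le t_0$ preserves~\eqref{eq:gauss} up to an additive $\epsilon$. The function
\[
(\mu,s,t)\mapsto\E\,g\big(x,\mu+t\sqrt{s-\mu^2}\,Z\big)
\]
is uniformly continuous on compact subsets of $\{s\ge\mu^2\}$. At the cost of another $\epsilon$, we may therefore round $T$ to a fixed finite grid and allow a small constant error $\eta$ in both moments.

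Replace the domain of each $f(x,\cdot)$ by a sufficiently fine finite net. For each row introduce a probability vector on the net. Require its first two moments to be within $\eta$ of those prescribed by $(\vu,\vS)$, and minimize the total expected value of $f$. After rational approximation of the finitely many constants, this is a semidefinite program of polynomial size. Its value is at most $\OPT_f+\epsilon m$.

We may assume that $\vW$ has full column rank, so the feasible set lies in a ball of radius $2^{\poly}$. Round the fitted values of a near-optimal $\vh$ to the net, add a small multiple of the identity to $\vh\vh^T$, and mix the probability vectors slightly with the uniform ones. This shows that the feasible set contains a ball of radius $2^{-\poly}$ in the affine space where the probabilities sum to one. The ellipsoid method~\cite{GLS} thus finds a feasible point within $\epsilon m$ of optimal.

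As in (a), some $t$ in the grid has $\E\,g[\vu+t\vxi]\le\OPT_f+O(\epsilon m)$. Since $\OPT_f\le Bm$, Markov's inequality shows that a sample exceeds this bound by at most $\epsilon m$ with probability $\Omega(\epsilon/B)$. Draw $O(B/\epsilon)$ samples for each grid value, to polynomially many bits, and keep the best. Rescaling $\epsilon$ finishes the proof.
\end{proof}

\end{document}
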